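# THE WORST-CASE COVERAGE OF THE MULTISAMPLE SINGLE REPLICATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multisample single replication procedure (MSRP) bounds the optimality gap of a policy in a stagewise independent stochastic program by adding a multiple of a standard error to a point estimate. We ask how low its asymptotic coverage can be when the policy set is compact, the cost is continuous with a square-integrable envelope, and the sample sizes are comparable. With $c\ge2$ random stages, the answer does not depend on the nominal level. For $c=2,3,4$ it is exactly $\mathbb P(|t_{c-1}|>1)$, where $t_{c-1}$ is Student's variable: 50%, 42.3% and 39.1%. For every $c$, this formula is exact over problems whose estimation error at an optimal policy is led by pairwise interactions, and the overall worst case equals an extremal constant for Gaussian multilinear forms. The published coverage guarantee therefore fails as stated. Our main tool is a sharp inequality for the sign of a Gaussian quadratic form with $c$ zero diagonal blocks. We also show that an extra term, of the order of the inverse sample size, restores nominal coverage.

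## 1 INTRODUCTION

A policy for a stochastic program is usually computed from data, and its user wants to know how far it is from optimal. A standard answer is an upper confidence bound on the optimality gap (Mak, Morton, and Wood 1999). The single replication procedure of Bayraksan and Morton (2006) obtains such a bound from one sample average problem. Yan and Lam (2024) extend it to parameterized policies with $c$ independent random stages, where the empirical objective is a multisample U-process. Their Theorem 7 asserts that this extension, MSRP, has at least nominal asymptotic coverage. For the proof they refer to the single-sample argument.

One step of that argument has no multisample counterpart. With one sample, zero asymptotic variance means that the cost difference between two policies is constant, and coverage is then automatic. With several samples, the difference can still depend on interactions between stages. Such degeneracy is well studied for a fixed kernel or estimand. It produces non-normal limits (Rubin and Vitale 1980; Menzel 2021), although tests with normal critical values can remain conservative (Drton and Xiao 2016; Davezies, D'Haultfœuille, and Guyonvarch 2025), and LeMinh (2026) develops conservative tests for exchangeable arrays. In MSRP, however, the kernel is selected by optimization, and the selection also determines the standard error.

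We therefore ask what coverage MSRP does guarantee under its stated assumptions. We show that, in the worst case, the standard error contributes nothing. For every $c\ge2$ and every critical value, the smallest asymptotic coverage equals the smallest probability with which a homogeneous multilinear form in $c$ Gaussian vectors is positive. We then evaluate this probability for quadratic forms. If a nonzero symmetric matrix $A$ has $c$ zero diagonal blocks and $Z$ is standard normal, then
$$\mathbb P(Z^\top AZ>0)\ \ge\ \tau_c:=\mathbb P(|t_{c-1}|>1),$$
and the bound is attained. This settles the question for $c\le4$, and for every $c$ when the leading interaction is pairwise.

The closest inequalities we know are those of Székely and Bakirov (2003), who study extremal probabilities for positive semidefinite forms, and He, Luo, Nie, and Zhang (2008), who show that an indefinite form is at least its mean with probability above $3/100$. Neither uses block structure. Our proof combines an eigenvalue argument in the style of Hoffman (1970) with a contour of constant phase, a device that Tang (2024) uses to compare sections of a simplex. Our worst-case problems contain policies tailored to individual data sets, in the spirit of the overfitting examples of Feldman (2016).

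The results have three limitations. Asymptotic coverage is a lower limit, as in Yan and Lam (2024), and our examples fail along sparse sequences of sample sizes. The examples that approach the worst case are nonconvex; for convex problems we prove only a weaker negative result. Finally, for $c\ge5$ we bound, but do not evaluate, the constants for leading interactions of even order between $4$ and $c-1$.

Section 2 describes MSRP, and Section 3 collects facts on degenerate U-statistics. Section 4 proves the Gaussian inequality, Section 5 derives the worst-case coverage, and Section 6 corrects the procedure.

## 2 MULTISAMPLE SINGLE REPLICATION PROCEDURE

Let $\xi=(\xi^{(1)},\ldots,\xi^{(c)})$ have independent real components with laws $F_1,\ldots,F_c$, where $c\ge2$. Consider the program
$$\underset{\theta\in\Theta}{\text{minimize}}\quad\mu(\theta):=\mathbb E\,h(\theta;\xi),$$
with optimal value $\mu^*$ and solution set $\Theta^*$. A given candidate $\hat\theta\in\Theta$ has gap $G=\mu(\hat\theta)-\mu^*$.

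We observe $c$ independent samples, the $k$-th consisting of $N_k$ i.i.d. draws $\xi^{(k)}_i$ from $F_k$. Write $\mathbf N=(N_1,\ldots,N_c)$ and $|\mathbf N|=\sum_kN_k$. For a kernel $g$, let $U_{\mathbf N}[g]$ be its average over all $\prod_kN_k$ combinations of observations. Let $U^{k,i}_{\mathbf N}[g]$ be the same average with the $k$-th argument held at $\xi^{(k)}_i$.

**Assumption 1** The vector $\mathbf N$ grows along a fixed sequence on which $N_k/|\mathbf N|\to\gamma_k\in(0,1)$.

**Assumption 2** The space $\Theta$ is compact and metric. The cost $h(\theta;x)$ is continuous in $\theta$ and measurable in $x$, and $\mathbb E\sup_\theta h(\theta;\xi)^2<\infty$.

We call a problem, together with its candidate, *admissible* if it satisfies Assumption 2. Yan and Lam (2024) require an additional logarithmic moment. All our counterexamples are bounded and so meet that requirement too.

Let $\theta_{\mathbf N}$ be a measurable minimizer of the empirical cost $\mu_{\mathbf N}(\theta)=U_{\mathbf N}[h(\theta)]$. Put $f(\theta)=h(\hat\theta)-h(\theta)$ and
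$$G_{\mathbf N}=U_{\mathbf N}[f(\theta_{\mathbf N})],\qquad \sigma^2_{\mathbf N}(\theta)=\sum_{k=1}^c\frac1{N_k^2}\sum_{i=1}^{N_k}\Big(U^{k,i}_{\mathbf N}[f(\theta)]-U_{\mathbf N}[f(\theta)]\Big)^2.$$
At nominal level $1-\alpha$, MSRP returns $G_{\mathbf N}+z\sigma_{\mathbf N}(\theta_{\mathbf N})$ with $z=\Phi^{-1}(1-\alpha)$.

**Definition 1** (Asymptotic Coverage) For $z\ge0$,
$$C(z):=\liminf_{|\mathbf N|\to\infty}\mathbb P\big(G\le G_{\mathbf N}+z\sigma_{\mathbf N}(\theta_{\mathbf N})\big).$$

For every $\theta^*\in\Theta^*$, the definition of $\theta_{\mathbf N}$ gives
$$G_{\mathbf N}\ge U_{\mathbf N}[f(\theta^*)],\qquad \mathbb E f(\theta^*;\xi)=G.\tag{1}$$

## 3 BACKGROUND ON DEGENERATE MULTISAMPLE U-STATISTICS

A square-integrable kernel has an orthogonal Hoeffding decomposition $g=\sum_{S\subseteq\{1,\ldots,c\}}g_S$. The component $g_S$ depends only on the arguments in $S$ and integrates to zero in each of them. The statistics $U_{\mathbf N}[g_S]$ are uncorrelated, and
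$$\operatorname{Var}U_{\mathbf N}[g]=\sum_{S\ne\emptyset}\frac{\mathbb Eg_S^2}{\prod_{k\in S}N_k}.\tag{2}$$

**Definition 2** (Order) The order of a kernel that is not a.s. constant is the smallest $|S|\ge1$ with $g_S\ne0$.

**Definition 3** (Gaussian Forms) Let $Z_1,\ldots,Z_c$ be independent standard normal vectors of any finite dimensions. A $(c,r)$-form is a nonzero polynomial $Q=\sum_{|S|=r}A_S(Z_k:k\in S)$ in which each $A_S$ is linear in each of its $r$ vector arguments. Set
$$\pi_{c,r}:=\inf\{\mathbb P(Q>0):Q\text{ is a }(c,r)\text{-form}\}.$$

A nonzero polynomial vanishes with probability zero. Changing the signs of all blocks, or of one block, shows that
$$\pi_{c,r}=\tfrac12\quad\text{if $r$ is odd or $r=c$.}\tag{3}$$
For even $r$, the $2^{c-1}$ identically distributed variables $Q(Z_1,\pm Z_2,\ldots,\pm Z_c)$ sum to zero. One of them is a.s. positive, so $\pi_{c,r}\ge2^{1-c}$.

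**Lemma 1** Under Assumption 1, a square-integrable kernel $g$ of order $r$ satisfies $\liminf\mathbb P(U_{\mathbf N}[g]>\mathbb Eg)\ge\pi_{c,r}$.

*Proof.* We use the approximation argument of Rubin and Vitale (1980). For each $k$, choose an orthonormal basis of the centered functions in $L^2(F_k)$. Project $\sum_{|S|=r}g_S$ on products of the first $d$ basis functions. The U-statistic of this projection is a homogeneous multilinear polynomial in sample means. Multiplied by $|\mathbf N|^{r/2}$, it converges in law to a polynomial $Q_d$, which is a $(c,r)$-form for large $d$.

By (2), the rest of $|\mathbf N|^{r/2}(U_{\mathbf N}[g]-\mathbb Eg)$ has a limiting variance that tends to zero as $d\to\infty$. The whole statistic thus converges in law to the $L^2$ limit $Q$ of the $Q_d$. A nonzero element of a Wiener chaos of positive order has a density (Shigekawa 1980). Hence the probability in the lemma tends to $\mathbb P(Q>0)=\lim_d\mathbb P(Q_d>0)\ge\pi_{c,r}$. $\square$

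Section 6 also uses Theorems 2 and 3 and Corollary 5 of Yan and Lam (2024), which our counterexamples do not affect. Define
$$s(\theta)=\sum_k\gamma_k^{-1}\,\mathbb E\big[f(\theta)_{\{k\}}^2\big],\qquad v(\theta)=\operatorname{Var}f(\theta;\xi),\qquad v_{\mathbf N}(\theta)=U_{\mathbf N}[f(\theta)^2]-U_{\mathbf N}[f(\theta)]^2.$$
Under Assumptions 1 and 2, those results give $|\mathbf N|^{1/2}(U_{\mathbf N}[f(\theta)]-\mathbb Ef(\theta))\Rightarrow\mathcal N(0,s(\theta))$ for each $\theta$. They also give
$$\mu_{\mathbf N}\to\mu,\qquad|\mathbf N|\sigma^2_{\mathbf N}\to s,\qquad v_{\mathbf N}\to v\qquad\text{in probability, uniformly on }\Theta.\tag{4}$$
The three limits are continuous by dominated convergence.

## 4 A SHARP INEQUALITY FOR GAUSSIAN QUADRATIC FORMS

**Theorem 2** (Sign of a Multipartite Quadratic Form) Let $A\ne0$ be a real symmetric matrix whose index set is partitioned into $c\ge2$ blocks, with all diagonal blocks zero. For standard normal $Z$,
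$$\mathbb P(Z^\top AZ>0)\ge\tau_c=\mathbb P(|t_{c-1}|>1).$$
Equality holds for the $c\times c$ matrix with zero diagonal and ones elsewhere. Consequently $\pi_{c,2}=\tau_c$.

We first express the probability as the average angle of a curve in the complex plane. We then show that the extremal matrix has the smallest angle at every level.

### 4.1 A Contour Formula

Let $\lambda_1,\ldots,\lambda_n$ be nonzero real numbers with sum zero. On the open upper half-plane $\mathbb H$, define $F(\zeta)=\sum_i\log(1-\lambda_i\zeta)$ using principal logarithms.

**Lemma 3** The set where $F$ is real is a smooth curve, which $F$ maps homeomorphically onto $(0,\infty)$. Let $\omega(L)\in(0,\pi)$ be the argument of the point at which $F=L$. Then $\omega(0+)=\pi/2$, and for independent standard normal variables $Z_i$,
$$\mathbb P\Big(\sum_i\lambda_iZ_i^2>0\Big)=\frac1{2\pi}\int_0^\infty\omega(L)e^{-L/2}\,dL.\tag{5}$$

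*Proof.* The derivative $F'(\zeta)=\sum_i(\zeta-1/\lambda_i)^{-1}$ has negative imaginary part on $\mathbb H$. For fixed $y>0$, the function $x\mapsto\operatorname{Im}F(x+iy)$ is therefore strictly decreasing. Its limits are $\pi\#\{i:\lambda_i<0\}>0$ and $-\pi\#\{i:\lambda_i>0\}<0$. It has one zero $x(y)$, which is smooth in $y$. Along this curve,
$$\frac{dF}{dy}=\frac{|F'|^2}{-\operatorname{Im}F'}>0,$$
and $F\ge\sum_i\log(|\lambda_i|y)\to\infty$ as $y\to\infty$.

Since $\sum_i\lambda_i=0$, near the origin we have
$$\operatorname{Im}F(x+iy)=-xy\sum_i\lambda_i^2+O\big(y(x^2+y^2)\big).$$
Together with monotonicity in $x$, this gives $x(y)=O(y^2)$. The first assertions follow.

The characteristic function of $\frac12\sum_i\lambda_iZ_i^2$ is $e^{-F(iy)/2}$. By the inversion formula of Gil-Pelaez (1951), the probability in (5) equals
$$\frac12+\frac1\pi\operatorname{Im}\int_0^{i\infty}e^{-F(\zeta)/2}\,\frac{d\zeta}\zeta .$$
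Move the path to the curve, joining the two by horizontal segments. At small height $y$, the segment has length $O(y^2)$ and the integrand is $O(1/y)$. At large height the integrand is $O(|\zeta|^{-2})$, because $n\ge2$. Both segments contribute zero in the limit. On the curve, the imaginary part of the integrand is $e^{-L/2}d\omega(L)$. Integration by parts yields (5). $\square$

### 4.2 Comparison of the Contours

Set $m=c-1$. Let $a_1\ge a_2\ge\cdots$ be the positive eigenvalues of $A$, and let $b_1\ge b_2\ge\cdots$ be the absolute values of its negative eigenvalues. Extend both lists by zeros.

**Lemma 4** Let $\psi$ be smooth, increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi'(\infty)=0$. For every integer $p\ge0$,
$$\sum_{j>pm}\psi(b_j)\le m\sum_{i>p}\psi(a_i/m).\tag{6}$$

*Proof.* Suppose first that $p$ is at most the number of positive eigenvalues. Let $V$ be spanned by orthonormal eigenvectors for $a_1,\ldots,a_p$. Let $W\supseteq V$ be the direct sum of the projections of $V$ on the $c$ blocks.

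The space $W$ has an orthonormal basis of vectors each supported in one block. Hence the compression of $A$ to $W$ has trace zero. The orthogonal complement of $V$ in $W$ has dimension at most $pm$, so the trace on it is at least $-\sum_{j\le pm}b_j$. Thus $\sum_{i\le p}a_i\le\sum_{j\le pm}b_j$, and this extends to all larger $p$. Since $A$ has trace zero,
$$\sum_{j>pm}b_j\le\sum_{i>p}a_i\qquad\text{for all }p\ge0.$$

Fix $t>0$, and let $p'\ge p$ be the smallest integer with $a_{p'+1}\le mt$. Then
$$\sum_{j>pm}\min(b_j,t)\le(p'-p)mt+\sum_{i>p'}a_i=m\sum_{i>p}\min(a_i/m,t).$$
Integrate against $-\psi''(t)\,dt$, using $\psi(x)=\int_0^\infty\min(x,t)(-\psi''(t))\,dt$. $\square$

*Proof of Theorem 2.* The case $c=2$ is (3), so assume $m\ge2$. Up to scale, the extremal matrix has eigenvalue $1$ once and eigenvalue $-1/m$ with multiplicity $m$. Its form is positive with probability $\mathbb P(\chi_1^2>\chi_m^2/m)=\tau_c$, the two variables being independent. Let $F_*,\omega_*$ be its functions from Lemma 3, and let $F,\omega$ be those of $A$. By (5), it suffices to prove $\omega(L)\ge\omega_*(L)$ for all $L>0$.

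*The extremal curve.* For an angle $\beta\in(0,\pi)$, define
$$\varphi(\lambda)=-\arg(1-\lambda e^{i\beta}),\qquad\psi(b)=-\varphi(-b),\qquad g(a)=\varphi(a)-m\psi(a/m).$$
Then $\operatorname{Im}F_*(ae^{i\beta})=-g(a)$ and
$$\varphi'(\lambda)=\frac{\sin\beta}{1-2\lambda\cos\beta+\lambda^2}.$$
For $a>0$, the derivative $g'(a)$ has the sign of $2(1+1/m)\cos\beta-a(1-1/m^2)$. Also $g(0)=0$.

If $\beta\ge\pi/2$, it follows that $g$ has no positive zero. If $\beta<\pi/2$, then $g$ first increases and then decreases, so it has at most one. Hence $\omega_*$ is injective and smaller than $\pi/2$. As it is continuous and $\omega_*(0+)=\pi/2$, it is decreasing.

*The curve of $A$.* Fix $L$ and put $\beta=\omega(L)$. We may assume $\beta<\pi/2$. Rescaling $A$ does not change $\omega$, so we may also assume $F(e^{i\beta})=L$. The imaginary part of this equation reads
$$\sum_i\varphi(a_i)=\sum_j\psi(b_j).\tag{7}$$
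Since $\cos\beta>0$, the function $\psi$ satisfies the hypotheses of Lemma 4. By (7) and (6) with $p=0$, we have $\sum_ig(a_i)\le0$. Therefore $g$ has a positive zero $a_*$, it is positive on $(0,a_*)$, and the number $p$ of indices with $a_i\ge a_*$ is at least one.

Put $u_*=\varphi(a_*)=m\psi(a_*/m)$. For this $p$, inequality (6) gives $\sum_{j>pm}\psi(b_j)\le\sum_{i>p}\varphi(a_i)$. Subtracting from (7),
$$\sum_{j\le pm}\psi(b_j)\ge\sum_{i\le p}\varphi(a_i)\ge pu_*.\tag{8}$$

We turn to the real part. The number $e^{-i\beta}-\lambda$ has imaginary part $-\sin\beta$ and argument $-\beta-\varphi(\lambda)$. Hence
$$|1-\lambda e^{i\beta}|=\frac{\sin\beta}{\sin(\beta+\varphi(\lambda))}.$$
On $(-\beta,\pi-\beta)$, define
$$\kappa(u)=\log\frac{\sin\beta}{\sin(\beta+u)}+u\cot\beta .$$
We have $\kappa(0)=\kappa'(0)=0$ and $\kappa''(u)=\sin^{-2}(\beta+u)>0$. So $\kappa$ is convex and nonnegative, and it increases away from zero on both sides. The linear terms cancel by (7), which gives
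$$L=\sum_i\kappa(\varphi(a_i))+\sum_j\kappa(-\psi(b_j)).$$
Keep only the terms with $i\le p$ and $j\le pm$. Jensen's inequality and (8) give
$$L\ \ge\ p\,\kappa(u_*)+pm\,\kappa(-u_*/m)\ \ge\ \kappa(u_*)+m\,\kappa(-u_*/m)=F_*(a_*e^{i\beta}).$$
Call the last value $L_*$. Then $\omega_*(L)\le\omega_*(L_*)=\beta=\omega(L)$. $\square$

Letting $c\to\infty$ gives a bound without block structure. For real $\lambda_1,\ldots,\lambda_n$, not all zero,
$$\mathbb P\Big(\sum_i\lambda_i(Z_i^2-1)>0\Big)\ge\mathbb P(|Z_1|>1)\approx0.317,$$
with equality for a single positive coefficient. To see this, append $M$ eigenvalues equal to $-\sum_i\lambda_i/M$. A symmetric matrix of trace zero is orthogonally similar to one with zero diagonal. Apply Theorem 2 with $c=n+M$ and let $M\to\infty$.

## 5 WORST-CASE COVERAGE OF MSRP

### 5.1 The Exact Worst Case

Let $\mathcal P_{c,r}$ be the class of admissible $c$-stage problems in which $f(\theta^*)$ has order $r$ for some $\theta^*\in\Theta^*$.

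**Theorem 5** (Worst-Case Coverage) Fix $2\le r\le c$ and a sequence of sample sizes satisfying Assumption 1. For every $z\ge0$,
$$\inf_{\mathcal P_{c,r}}C(z)=\pi_{c,r}.$$
The infimum is unchanged if we require bounded costs, $\Theta=[0,1]$ and a unique optimal policy.

The idea is to place many slightly suboptimal policies near the optimal one. When the optimal policy looks worse than it is, one of these policies wins the empirical problem. Its empirical cost still exceeds $\mu^*$, and its standard error is exactly zero.

*Proof.* The inequality $C(z)\ge\pi_{c,r}$ follows from (1) and Lemma 1. For the converse, fix a $(c,r)$-form $Q$ with blocks in $\mathbb R^d$. We construct a problem with $C(z)\le\mathbb P(Q>0)$.

*The optimal cost.* Let each $F_k$ be uniform on $[0,1)$. Let $e(x)\in\{-1,1\}^d$ list the first $d$ binary digits of $x$ as signs. Define
$$P(y)=Q(\sqrt{\gamma_1}\,y_1,\ldots,\sqrt{\gamma_c}\,y_c),\qquad q(x)=P(e(x_1),\ldots,e(x_c)).$$
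The kernel $q$ is bounded and centered, and it has order $r$. If $\bar e$ lists the $c$ sample means of $e$, then $U_{\mathbf N}[q]=P(\bar e)$ and $|\mathbf N|^{r/2}P(\bar e)\Rightarrow Q$. The optimal policy will have cost $-q$, and the candidate will have constant cost $1$.

Let $T_w(y)=P(w)+\langle\nabla P(w),y-w\rangle$, and let $\|\cdot\|$ be the maximum norm. Both $P$ and $\nabla P$ vanish at the origin. Hence there is $K\ge1$ such that
$$|P(y)-T_w(y)|\le K\|y-w\|^2,\qquad|T_w(y)|\le K\|w\|\qquad\text{for }y,w\in[-1,1]^{cd}.\tag{9}$$

*The competing costs.* These come in levels $j=1,2,\ldots$. Level $j$ is designed for one vector $\mathbf N^j$ from the given sequence, of total size $n_j\ge2$, to be chosen below. Put
$$\eta_j=n_j^{-1/3},\qquad\delta_j=n_j^{-r}.$$
Divide $[0,1)$ into equal dyadic cells, of length at most $n_j^{-3}$, on which $e$ is constant.

Consider tuples $D=(D_1,\ldots,D_c)$ in which $D_k$ is a union of exactly $N^j_k$ cells. Let $w_D$ list the averages of $e$ over $D_1,\ldots,D_c$. Call $D$ a *pattern* if $\|w_D\|\le\eta_j$. For each of the finitely many patterns, define
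$$h_D(x)=-q(x)+T_{w_D}\big(e(x_1),\ldots,e(x_c)\big)+\delta_j+5K\eta_j\sum_{k=1}^c\mathbb 1\{x_k\notin D_k\}.$$
Each $D_k$ has measure at most $1/2$, so (9) gives
$$\sup_x|h_D(x)+q(x)|\le7Kc\,\eta_j,\qquad\mathbb Eh_D\ge-K\eta_j+5K\eta_jc/2>0.\tag{10}$$

Choose increasing $n_j$ recursively, so large that for $j\ge2$:

1. $7Kc\,\eta_j\le\delta_{j-1}$.
2. At sample size $\mathbf N^j$, with probability at least $1-1/j$, all costs from earlier levels have empirical value greater than $\delta_j$.

The second requirement can be met because those costs are finitely many and have positive means.

*The problem.* List the constant $1$ and then all the $h_D$, level by level. Assign the $i$-th function to $\theta=1/i$, interpolate linearly between consecutive points, and set $h(0)=-q$. By (10), $h$ is bounded and continuous in $\theta\in[0,1]$. The unique optimal policy is $0$, and $\mu^*=0$. For $\hat\theta=1$ we have $G=1$ and $f(0)=1+q$. The problem thus belongs to $\mathcal P_{c,r}$.

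*Failure of coverage.* At sample size $\mathbf N^j$, let $E_j$ be the event on which:

- the observations of each stage occupy distinct cells;
- $\|\bar e\|\le\eta_j$;
- all costs from earlier levels have empirical value greater than $\delta_j$;
- $P(\bar e)<-2\delta_j$.

The first three conditions have probability tending to one. Since $n_j^{r/2}\delta_j\to0$, we obtain $\mathbb P(E_j)\to\mathbb P(Q<0)$.

On $E_j$, the occupied cells form a pattern $D^\circ$ with $w_{D^\circ}=\bar e$. Its empirical cost is $\delta_j$. For any other pattern $D$ of level $j$, let $\rho>0$ be the sum over $k$ of the fraction of stage-$k$ observations outside $D_k$. The sets $D_k$ and $D_k^\circ$ contain equally many cells, so $\|\bar e-w_D\|\le2\rho$. Also $\|\bar e-w_D\|\le2\eta_j$. By (9),
$$U_{\mathbf N}[h_D]=T_{w_D}(\bar e)-P(\bar e)+\delta_j+5K\eta_j\rho\ \ge\ \delta_j+K\eta_j\rho>\delta_j.$$

The cost $-q$ has empirical value greater than $2\delta_j$. Costs from later levels are uniformly within $\delta_j$ of $-q$, so their values exceed $\delta_j$. The values of the earlier levels and of the candidate also exceed $\delta_j$. All remaining costs are convex combinations of two distinct listed ones. Hence the policy with cost $h_{D^\circ}$ is the unique empirical minimizer.

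The polynomial $P$ is affine in each block. Thus $P(y)=T_{\bar e}(y)$ whenever $y$ differs from $\bar e$ in only one block. It follows that $U^{k,i}_{\mathbf N}[h_{D^\circ}]=\delta_j$ for all $k$ and $i$, and so $\sigma_{\mathbf N}(\theta_{\mathbf N})=0$. On $E_j$, MSRP therefore returns $1-\delta_j<G$. This proves $C(z)\le\mathbb P(Q>0)$. $\square$

**Corollary 6** Under Assumption 1, for every $c\ge2$ and $z\ge0$:

(a) The infimum of $C(z)$ over $\mathcal P_{c,2}$ is $\tau_c$.

(b) The infimum over all admissible problems is $\min_{2\le r\le c}\pi_{c,r}$, which lies in $[2^{1-c},\tau_c]$.

(c) For $c=2,3,4$, the infimum over all admissible problems is, respectively,
$$\frac12,\qquad1-\frac1{\sqrt3},\qquad\frac23-\frac{\sqrt3}{2\pi}.$$

*Proof.* Part (a) combines Theorems 2 and 5. For (b), it remains to consider a constant $f(\theta^*)$ and one of order one. By (1) and Lemma 1, these give $C(z)=1$ and $C(z)\ge1/2=\pi_{c,c}$, respectively. For (c), when $c\le4$, formula (3) covers every order other than two. The displayed numbers are $\tau_2,\tau_3,\tau_4$. $\square$

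Since $\tau_c\le1/2$, Theorem 7 of Yan and Lam (2024) fails for every $c\ge2$ and every $\alpha\in(0,1/2)$. The standard error vanishes on $E_j$, so a finite data-dependent critical value would not help. We do not know whether the minimum in (b) equals $\tau_c$ for $c\ge5$.

### 5.2 Convex Problems

The preceding construction uses a very rich policy class. Over long horizons, optimization can also suppress the standard error in small convex problems.

**Proposition 7** Suppose that the sample sizes are equal across stages. For every $z\ge0$ and all sufficiently large $c$, there is a bounded admissible problem, convex in two decision variables, with $C(z)<0.69$.

*Proof.* Fix $\varepsilon\in(0,1)$ with $\mathbb P(|\mathcal N(0,1)|\le1+2\varepsilon)<0.69$. Set $n_0=\varepsilon^2$, and choose increasing per-stage sample sizes $n_j$, $j\ge1$, with $n_j/n_{j-1}\to\infty$. On $[-1,1]$, let $\rho_0(0)=0$ and
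$$\rho_0(a)=\frac{a^2}2+\frac{1/2+\varepsilon}{n_j}\qquad\text{for }\varepsilon n_j^{-1/2}<|a|\le\varepsilon n_{j-1}^{-1/2}.$$
This function is lower semicontinuous. Its convex envelope $\rho$ is continuous and nonnegative, with $\rho(0)=0$. If $\rho_0$ plus a linear function has a unique minimizer, then replacing $\rho_0$ by $\rho$ preserves that minimizer, its uniqueness and the minimum value.

Let the $\xi^{(k)}$ be fair signs. For $(a,b)\in[-1,1]\times[0,1]$, set
$$h(a,b;x)=\frac{1-b}c\sum_{k<l}x_kx_l+b-\frac a{\sqrt c}\sum_kx_k+\rho(a).$$
Here $\mu^*=0$, and the candidate $(0,1)$ has constant cost $1$. Coverage fails exactly when $\min\mu_{\mathbf N}>z\sigma_{\mathbf N}(\theta_{\mathbf N})$.

At $n=n_j$, write the sample means as $Y_k/\sqrt n$. Put $W=c^{-1/2}\sum_kY_k$ and $R=c^{-1}\sum_kY_k^2$. With probability tending to one, the empirical minimizer has $b=0$. Using $\rho_0$ in place of $\rho$, the empirical cost at $(t/\sqrt n,0)$, multiplied by $n$, is
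$$\tfrac12(W^2-R)-tW+n\rho_0(t/\sqrt n).$$
For $|t|\le\varepsilon$, this is at least $\frac12(W^2-R)-\varepsilon|W|$. For $|t|>\varepsilon$, it is at least $\frac12(t-W)^2+\varepsilon+\frac12(1-R)$, with equality when $|t|\le\varepsilon\sqrt{n_j/n_{j-1}}$.

Suppose $1+2\varepsilon<|W|\le\varepsilon\sqrt{n_j/n_{j-1}}$. Then the unique minimizer is $t=W$, and $n\min\mu_{\mathbf N}=\varepsilon+\frac12(1-R)$. At this policy, averaging over the other stages leaves $x_k$ with coefficient $-Y_k/(c\sqrt n)$. Hence $n\sigma_{\mathbf N}(\theta_{\mathbf N})\le\sqrt{R/c}$.

Letting $j\to\infty$ gives
$$C(z)\le\mathbb P(|W|\le1+2\varepsilon)+\mathbb P\Big(\varepsilon+\tfrac12(1-R)\le z\sqrt{R/c}\Big),$$
where now $W$ is standard normal and $R\sim\chi_c^2/c$. The last term tends to zero as $c\to\infty$. $\square$

## 6 A CORRECTED SINGLE REPLICATION PROCEDURE

The competing policies in Theorem 5 cancel the conditional averages of the cost. They cannot cancel its total variance, because they are uniformly close to the optimal policy. This suggests adding a term based on $v_{\mathbf N}$. Let $N_{(1)}$ and $N_{(2)}$ be the two smallest sample sizes.

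**Algorithm 1** Corrected MSRP, for $\alpha\in(0,1/2)$ and a candidate $\hat\theta$

1. Minimize $\mu_{\mathbf N}$ to obtain $\theta_{\mathbf N}$.
2. Compute $G_{\mathbf N}$, $\sigma_{\mathbf N}(\theta_{\mathbf N})$ and $v_{\mathbf N}(\theta_{\mathbf N})$.
3. Return
$$B_{\mathbf N}=G_{\mathbf N}+\Phi^{-1}(1-\alpha)\,\sigma_{\mathbf N}(\theta_{\mathbf N})+\sqrt{\frac{1-\alpha}{\alpha}\cdot\frac{v_{\mathbf N}(\theta_{\mathbf N})}{N_{(1)}N_{(2)}}}.$$

**Theorem 8** (Restored Coverage) Under Assumptions 1 and 2, $\liminf\mathbb P(G\le B_{\mathbf N})\ge1-\alpha$. If $s(\theta)>0$ throughout $\Theta^*$, the conclusion also holds for the uncorrected MSRP.

*Proof.* By (4), the distance from $\theta_{\mathbf N}$ to $\Theta^*$ tends to zero in probability.

Suppose first that $s>0$ on $\Theta^*$. Following Bayraksan and Morton (2006), let $\theta_0$ minimize $s$ on this set. Then $|\mathbf N|\sigma^2_{\mathbf N}(\theta_{\mathbf N})\ge s(\theta_0)-o_p(1)$. Inequality (1) and the central limit theorem at $\theta_0$ prove both assertions in this case.

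Otherwise, let $\theta_0$ minimize $v$ on the nonempty compact set $\{\theta\in\Theta^*:s(\theta)=0\}$, and write $v_0=v(\theta_0)$. If $v_0=0$, then (1) gives $G_{\mathbf N}\ge G$ a.s.

Assume $v_0>0$ and fix $\varepsilon\in(0,1/2)$. The open sets
$$\{v>(1-\varepsilon)v_0\}\cup\{s>1/i\},\qquad i=1,2,\ldots,$$
increase and cover $\Theta^*$. By compactness, one of them contains $\Theta^*$. It then contains $\theta_{\mathbf N}$ with probability tending to one. Where $s>1/i$, the standard error is at least of order $|\mathbf N|^{-1/2}$. Thus (4) shows that, with probability tending to one,
$$B_{\mathbf N}-G_{\mathbf N}\ge\sqrt{\frac{1-\alpha}\alpha\cdot\frac{(1-2\varepsilon)v_0}{N_{(1)}N_{(2)}}}.$$
Since $s(\theta_0)=0$, formula (2) gives $\operatorname{Var}U_{\mathbf N}[f(\theta_0)]\le v_0/(N_{(1)}N_{(2)})$. By (1) and Cantelli's inequality,
$$\limsup\mathbb P(G>B_{\mathbf N})\le\Big(1+(1-2\varepsilon)\frac{1-\alpha}\alpha\Big)^{-1}.$$
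Let $\varepsilon\downarrow0$. $\square$

The added term is $O_p(1/|\mathbf N|)$ and needs no further optimization. A deterministic correction $0\le b_{\mathbf N}=o(1/|\mathbf N|)$ would not suffice. Indeed, for $r=2$, the proof of Theorem 5 works with any decreasing positive $\delta_j=o(1/n_j)$ satisfying $\delta_j\le\eta_j$. Choosing $\delta_j>b_{\mathbf N^j}$ leaves the worst-case coverage over $\mathcal P_{c,2}$ at $\tau_c$.
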